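# Learning Web-Service Task Descriptions with Fewer Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walsh, Littman and Borgida showed that the dataflow of a web-service task can be learned from traces with $O(|\mathcal M|dN^3)$ mistakes, where $N$ bounds the number of schema nodes, $d$ bounds the nesting of lists, and $\mathcal M$ is the library of relations. We improve this to $O((\mu+d)N^2+|\mathcal M|N+\kappa qgN)$ for every representable task. Here $g$ is the size of one message schema, $\mu$ and $\kappa$ count the non-rectangular relations and the selection preferences, and $q\in[2,N]$ bounds the number of nodes at which the data make a selection ambiguous. The gain is always at least of order $d$ times the number of services, and at least of order $N$ when $q$ is bounded. Over worst-case libraries, the bound is optimal in all its parameters among learners that retain every true relation. We also show that, when the schema is known and each input is fixed by a function or an untied selection, the optimal worst-case number of episodes with a wrong input is $\Theta(N\log(|\mathcal M|g))$.

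**Keywords:** machine learning, web services, mistake bounds, apprenticeship learning, chain length

## 1. Introduction

A program that books a trip must pass data between several web services. It copies a destination from a calendar into a flight search, picks the cheapest result, and sends that flight's identifier to a booking service. Providers seldom document these connections, but every successful booking exhibits them. Walsh, Littman and Borgida [12] proposed learning them from such *traces*, with a teacher supplying a new trace whenever the learner errs. Each error takes up a person's time, so the number of errors is the natural measure of cost.

Their Task Graph Learning Algorithm (TGLA) starts with all candidate connections and deletes those that a trace refutes. Suppose a task calls $|S|$ services and each message schema has at most $g$ nodes, and put $N=(2|S|+1)g$. Their Proposition 1 bounds the mistakes on simple tasks by $O(|\mathcal M|N^2)$. Their main result, Proposition 2, also covers nested lists, missing elements and selection from lists. In our notation its bound is
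$$O\big(N^2\cdot|\mathcal M|\,|S|\,d\,g\big)=O\big(|\mathcal M|\,d\,N^3\big).$$
Both proofs allow one mistake for each candidate connection, and no lower bound is given.

In this paper we determine the correct order of growth. We keep the assumption that the task is representable, and we give the informally described selection templates of [12] a precise meaning. A small modification of TGLA then makes
$$O\big((\mu+d)N^2+|\mathcal M|N+\kappa qgN\big)$$
mistakes. The parameter $\mu\le|\mathcal M|$ is at most the number of relations that are not functions, and $\kappa\le|\mathcal M|$ is the number of preferences, such as "cheapest". The parameter $q\ge2$ bounds the number of nodes affected by ties or repeated values. One may always take $q=N$, so no assumption on the data is needed. For worst-case libraries we prove a matching lower bound against every *complete* learner, meaning one that, like TGLA, never drops a true connection.

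We prove two further results. For simple tasks, we replace the coefficient $|\mathcal M|$ by an invariant of the library. It is the exact leading constant for complete learners when connections run from one large set of nodes to another. We also count separately the episodes in which the agent submits a wrong input. If the schema is known and every input is fixed by a function or an untied selection, a voting rule makes this count linear in $|S|$ and logarithmic in $|\mathcal M|$. For the basic library of [12], the results are as follows.

| Mistakes counted | Earlier bound | This paper |
|---|---|---|
| All mistakes of a complete learner, arbitrary traces | $O(dN^3)$ [12] | $\Theta(gN^2)$ |
| The same, with no ambiguous node | $O(dN^3)$ [12] | $\Theta(dN^2)$ |
| Wrong inputs, known schema, inputs fixed as above | $O(N\log N)$, by halving [10] | $\Theta(N\log g)$ |

The lower bounds in these parameters assume $|S|\ge3$ and $g\ge12$.

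The next section defines the representation and the learning problem. We then analyze simple tasks, add missing elements and selection, and turn to the choice of inputs. A discussion of related work follows. The longer lower-bound constructions are in the appendix.

## 2. Terminology and Representation

We use the task graphs of [12]. As a running example, a flight search returns a list of Flight elements, each with an Id and a Price, and a later booking call takes an Id.

### 2.1. Formal Problem Description

An execution consists of $2|S|+1$ XML documents: the initial information, followed by the input and output of each service.

**Definition 1.** A *schema* assigns to each document a rooted tree of at most $g$ *nodes*. A node may be annotated as a *list* (it may repeat within its parent), as *optional* (it may be absent), or both. No root-to-leaf path has more than $d$ list nodes, where $1\le d\le g$.

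There are at most $N$ nodes in all. Each element of a document is an *occurrence* of one node, and its *content* is the text it encloses, including tags. Occurrences of list nodes are called *rows*. We count a node among its own ancestors and descendants.

For an execution $\tau$, the *object* $\mathcal I_\tau(u)$ is the sequence of contents of the occurrences of $u$, in document order. It is empty if $u$ is absent, and a sequence of length one is identified with its entry. If $r$ is an occurrence of an ancestor of $u$, the *block* $B(u,r)$ is the part of this sequence that lies in $r$.

**Definition 2.** A *library* is a finite set $\mathcal M$ of binary relations on objects, with a subset $\mathcal M'$ of at most $\kappa$ *preferences*, where $1\le\kappa\le|\mathcal M|$. An occurrence of a node $p$ with content $x$ is *$m'$-optimal* if $m'(\mathcal I_\tau(p),x)$ holds. The *basic library* consists of min, max, sum, average, count, identity, first, rest and member, with $\mathcal M'=\{\min,\max\}$.

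Section 4.3 of [12] explains the selection templates through examples and does not say how ties are treated. The following reading lets the user pick any optimal row.

**Definition 3.** There are four kinds of *edges*.

1. A *relation edge* $m(u,v)$, with $m\in\mathcal M$, holds if $m(\mathcal I_\tau(u),\mathcal I_\tau(v))$ does.
2. Let $u$ and $p$ be descendants of a list node $a$, with no list node other than $a$ on the path from $a$ to $p$, and let $m'\in\mathcal M'$. The *preference edge* $\mathit{Selection}[a,m',p](u,v)$ holds if some row $r$ of $a$ contains an $m'$-optimal occurrence of $p$ and has $B(u,r)=\mathcal I_\tau(v)$.
3. Let $u$ be a descendant of a list node $a$. The *wild-card edge* $\mathit{Selection}[a,\top](u,v)$ holds if some row $r$ of $a$ has $B(u,r)=\mathcal I_\tau(v)$.
4. For a list node $a$, let $R_\tau(a,v)$ be the set of its rows $r$ such that $B(u,r)=\mathcal I_\tau(v)$ for some descendant $u$ of $a$. For distinct nodes $v,v'$ of one tree, $\mathit{SameSelection}[a](v,v')$ holds if $R_\tau(a,v)\cap R_\tau(a,v')\ne\emptyset$.

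An execution *refutes* the edges that do not hold in it.

Thus "book a cheapest flight" is a preference edge with $a=$ Flight, $m'=\min$, $p=$ Price and $u=$ Id. Our upper bounds allow edges in either direction, while our lower bounds use only edges from earlier documents to later ones. For relation edges, the upper bounds use only the fact that objects can be read off the execution. They are therefore unaffected if objects are grouped into sublists.

**Definition 4.** A *task graph* is a schema with a set of edges. The task to be learned is given by a task graph, whose edges are called *true*. A *trace* is an execution that conforms to its schema and satisfies every true edge.

### 2.2. Learning a Task Graph

**Definition 5.** In the *task learning problem*, the agent is given the library, the service sequence and one trace. Before each episode it posts a task graph, and an adversary then chooses a trace. The agent makes a *mistake* if this trace contradicts the posted schema or refutes a posted edge, and in that case it receives the trace.

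An edge is *available* once the received traces have shown all the nodes it mentions and have shown that its list node, if it has one, repeats. An agent is *complete* if, on every task, its graph always contains all available true edges.

Completeness expresses the requirement in [12] that the agent predict the relations of the task. Some such requirement is needed, since an agent that posts no edges never has one refuted.

In [12], the agent derives its predictions from its graph, and an error is counted only when the task instance refutes a prediction. Such an instance contradicts the graph. Our upper bounds count the received traces that contradict the graph held on their arrival, so they apply to that protocol as they stand.

### 2.3. Key Learning Problems

Three features of the problem shape the analysis.

- **Dependent edges.** Edges often cannot be refuted one at a time. If three sides of a square of equalities hold, so does the fourth.
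- **Late discovery.** A node or a list may first appear after many episodes. Its edges should not undo the progress made earlier.
- **Ambiguous selections.** Two flights may tie for the lowest price, or a copied value may occur in two flights. The trace then fails to identify the selected row.

The last feature is measured as follows.

**Definition 6.** A node $p$ is *tied* in a trace if it has two $m'$-optimal occurrences for some $m'\in\mathcal M'$. A node is *ambiguous* in a run if it is tied in some trace of the run, or if it is a list node $a$ with $|R_\tau(a,v)|\ge2$ for some node $v$ and some trace $\tau$ of the run.

The agent is not told which nodes are ambiguous, or how many.

## 3. Simple Task Learning

We begin with tasks that have only relation edges. The algorithm and both lemmas of this section also apply to full tasks.

### 3.1. Learning from Stored Traces

The following form of the closure algorithm [7] differs from TGLA in that it tests each new candidate edge against all earlier traces.

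**Algorithm 1** (TGLA with stored traces)

1. Store the initial trace.
2. Post the nodes seen in the stored traces. Mark a node as a list if it has repeated within its parent, and as optional if an occurrence of its parent has lacked it.
3. Post every available edge that holds in all stored traces. An absent node has the empty object.
4. After a mistake, store the trace and return to step 2.

The algorithm is complete, because true edges hold in every trace. If the relations can be tested in polynomial time, each update takes time polynomial in $N$, $|\mathcal M|$ and the size of the stored traces.

A trace that contradicts the posted schema reveals a node, a list annotation or an optional annotation. None is ever withdrawn, so there are at most $3N$ such *structural* mistakes.

Call an edge of the true schema *live* if it holds in all stored traces, whether or not it is available. We *charge* each non-structural mistake to one posted edge that its trace refutes. That edge is live before the mistake and never afterwards, so no edge is charged twice. For some families of edges, a standard connectivity argument gives much more.

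**Lemma 1.** *Let $F$ be a set of edges, each associated with two distinct points of a finite set $W$. Suppose each stored trace gives labels to some of the points, so that an edge of $F$ holds exactly when its two points are labeled and their labels agree. Then at most $|W|$ mistakes are charged to $F$.*

*Proof.* Consider the undirected multigraph on $W$ formed by the live edges of $F$. Suppose a mistake is charged to an edge with points $w,w'$. These points are connected before the trace is stored. Afterwards, every live edge joins points with equal labels in that trace. A path from $w$ to $w'$ would therefore imply that the charged edge holds, and it does not. So the number of connected components has increased. This number never decreases and is at most $|W|$. □

Most of our lower bounds use chains, in the sense of [1].

**Lemma 2.** *Let $\tau_1,\dots,\tau_K$ conform to a schema, and let $e_1,\dots,e_K$ be edges. Suppose $\tau_i$ refutes $e_i$ and satisfies $e_j$ for all $j>i$. Suppose also that $\tau_1,\dots,\tau_{i-1}$ make $e_i$ available for each $i\ge2$. Then every complete agent can be forced to make $K-1$ mistakes.*

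*Proof.* Use the task with no true edges. Give $\tau_1$ initially and present the other traces in order. Suppose the agent has received $\tau_1,\dots,\tau_{i-1}$. The same history can occur in the task whose only true edge is $e_i$. Completeness therefore forces the agent to post $e_i$, and it errs on $\tau_i$. A randomized complete agent does so with probability one. □

We call such a sequence a *chain* of length $K$.

### 3.2. The Cost of a Library

A relation $m$ is *rectangular* if $m(x,y)$, $m(x',y)$ and $m(x,y')$ together imply $m(x',y')$. Every partial function is rectangular. Let $\mu$ be the number of non-rectangular relations in $\mathcal M$. In the basic library the only one is member. The next definition measures how many failures of rectangularity can be exploited in succession.

**Definition 7.** A sequence $m_1,\dots,m_\ell$ from $\mathcal M$ is a *ladder* if every index $i$ has a *witness*, meaning objects $x,x',y,y'$ such that

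- the pairs $(x,y)$, $(x',y)$ and $(x,y')$ satisfy all of $m_i,\dots,m_\ell$, and
- the pair $(x',y')$ satisfies $m_{i+1},\dots,m_\ell$ but not $m_i$.

The *ladder number* $\alpha$ is the greatest length of a ladder.

The relations in a ladder are distinct and non-rectangular, so $\alpha\le\mu$. The gap can be large. The relations "$x$ contains $y$ exactly $j$ times", for $1\le j\le\mu$, are non-rectangular and pairwise disjoint, so they have $\alpha=1$.

**Proposition 1.** *Suppose the candidates are the relation edges on $P$ ordered pairs of nodes. Algorithm 1 makes at most*
$$\min\Big\{\mu P,\ \ \alpha P+(\alpha+1)\mu^{\alpha+1}\big(N^{3/2}+N\big)\Big\}+(2|\mathcal M|+3)N$$
*mistakes. Conversely, suppose the pairs include $U\times V$, where $U$ and $V$ are disjoint sets of nodes that are always present and can independently carry any objects in the library's domain. Then every complete agent can be forced to make $\alpha|U||V|-1$ mistakes.*

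*Proof.* There are at most $3N$ structural mistakes.

Let $m$ be rectangular. Any two nonempty sets of the form $m(x)=\{y:m(x,y)\}$ are equal or disjoint. Let $W$ contain a tail copy and a head copy of every node. Label the tail copy of $u$ by $m(\mathcal I_\tau(u))$, if this set is nonempty. Label the head copy of $v$ by the set $m(x)$ containing $\mathcal I_\tau(v)$, if there is one. By Lemma 1, at most $2N$ mistakes are charged to $m$.

The non-rectangular relations have $\mu P$ edges, which gives the first term of the minimum. For the second, list for each pair of nodes the non-rectangular relations charged on it, in order of time. Cut each list into consecutive groups of $\alpha+1$ relations, leaving at most $\alpha$ over. The leftovers total at most $\alpha P$.

Fix one of the at most $\mu^{\alpha+1}$ possible groups $m_1,\dots,m_{\alpha+1}$. Let $E$ be the set of pairs on which it occurs; it occurs at most once on each. The group is not a ladder, so some index $i$ has no witness.

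Suppose $E$ contains $(u,v),(u',v),(u,v'),(u',v')$, with $u\ne u'$ and $v\ne v'$. Four different mistakes are charged to $m_i$ on these pairs. Name the nodes so that the earliest is on $(u',v')$, and let $\tau$ be its trace. Every edge charged later holds in $\tau$. Hence $m_i,\dots,m_{\alpha+1}$ hold on the other three pairs, while on $(u',v')$ the relations $m_{i+1},\dots,m_{\alpha+1}$ hold and $m_i$ fails. The four objects form a witness for $i$, a contradiction.

So two tails have at most one common head in $E$, and we can count as in [9]. If $\delta_v$ is the number of pairs of $E$ with head $v$, the Cauchy–Schwarz inequality gives
$$\frac{|E|^2}{N}-|E|\le\sum_v\delta_v(\delta_v-1)\le N^2 .$$
Thus $|E|\le N^{3/2}+N$. Summing over groups proves the upper bound.

For the lower bound, take a ladder $m_1,\dots,m_\alpha$ and order the edges $m_i(u,v)$, with $(u,v)\in U\times V$, by increasing $i$. To build the trace for $m_i(u,v)$, take a witness for $i$. Give $x'$ to $u$ and $x$ to the rest of $U$. Give $y'$ to $v$ and $y$ to the rest of $V$. This refutes $m_i(u,v)$ and satisfies every later edge, so Lemma 2 applies. □

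In particular, fix the library and let the pairs be exactly $U\times V$, with $|U|=|V|=k$ and $N=O(k)$. The optimal bound for complete agents is then $\alpha k^2+O(k^{3/2})$.

**Remark 1.** *The exponent $3/2$ cannot be lowered for general libraries over infinite domains.*

*Proof.* Consider every finite bipartite graph $\Gamma\subseteq U\times V$ with no four-cycle, and every choice of $\Gamma_1,\Gamma_2\subseteq\Gamma$ and $\Gamma_3\subseteq(U\times V)\setminus\Gamma$. For each such choice, create a fresh copy of $U\cup V$ as objects, and let $m_i$ be $\Gamma_i$ on that copy. No relation holds between different copies.

In a ladder of length two, a witness for the first index has pairs satisfying both relations. These relations must then be $m_1$ and $m_2$, and the witness gives a four-cycle in some $\Gamma$. So there is no such ladder, and $\alpha=1$.

Now fix $\Gamma$. List in any order the $m_1$-edges and $m_2$-edges on $\Gamma$ and the $m_3$-edges off $\Gamma$. For each position, some copy satisfies exactly the later edges. This is a chain of length $k^2+|\Gamma|$. Incidence graphs of projective planes give $|\Gamma|\ge k^{3/2}$ for infinitely many $k$. □

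## 4. Full Task Learning

We now allow all four kinds of edges, on schemas with nested lists and missing elements.

### 4.1. Nested Lists and Missing Elements

When an optional node first appears, TGLA admits every edge at that node that the current trace satisfies. This can waste what was learned earlier, even if identity is the only relation.

To see this, let $U$ consist of $k$ required leaves and $V$ of $k$ optional leaves that are initially absent. For each $v\in V$ in turn, show a trace in which $v$ and all of $U$ equal $0$. Then show $k$ traces, each changing a different member of $U$ to $1$. TGLA's graph is refuted at least $k^2$ times. Algorithm 1 makes $O(k)$ mistakes, since the upper bound of Proposition 1 does not assume that nodes are present.

Nested lists raise a related difficulty. Discovering a list may change the nearest list ancestor of a preference node, which appears to create new candidates. The next lemma removes this dependence.

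**Lemma 3.** *Let $w$ be the lowest common ancestor of $p$ and $u$. The edge $\mathit{Selection}[a,m',p](u,v)$ holds exactly when some $m'$-optimal occurrence of $p$ lies in an occurrence $r'$ of $w$ with $B(u,r')=\mathcal I_\tau(v)$.*

*Proof.* The node $w$ lies on the path from $a$ to $p$, which has no list node after $a$. So each row of $a$ contains at most one occurrence of $w$. Take an occurrence of $p$, and let $r$ and $r'$ be the occurrences of $a$ and $w$ containing it. Every occurrence of $u$ in $r$ lies in an occurrence of $w$ in $r$, which must be $r'$. Hence $B(u,r)=B(u,r')$. □

The condition in Lemma 3 mentions neither $a$ nor any annotation. From now on a preference edge is a tuple $(m',p,u,v)$, with $p$ and $u$ in the same tree, interpreted by this condition. Algorithm 1 treats it as available once its three nodes have been seen. These tuples include all the preference edges of Definition 3.

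### 4.2. Selection Relations

If prices never tie, "the Id of the cheapest flight" has a single value, and a preference edge is an equality between that value and a node. Likewise, if each copied value points to a single flight, a SameSelection edge is an equality between rows. Lemma 1 applies in both cases, and it continues to apply when other nodes are ambiguous. This gives our main result.

**Proposition 2.** *On any task representable by a task graph, and in any run with at most $q$ ambiguous nodes, Algorithm 1 makes at most*
$$(\mu+d+1)N^2+(2|\mathcal M|+4)N+(\kappa+1)(q+1)gN$$
*mistakes. In particular, on arbitrary traces it makes $O\big((\mu+\kappa g)N^2+|\mathcal M|N\big)$ mistakes.*

*Proof.* By the proof of Proposition 1, structural mistakes and relation edges account for at most $\mu N^2+(2|\mathcal M|+3)N$ mistakes. The remaining edges fall into five families.

*Wild-card edges.* Each node $u$ has at most $d$ list ancestors, so there are at most $dN^2$ such edges.

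*Preference edges with $p$ ambiguous.* There are at most $q$ choices of $p$, $\kappa$ of $m'$, $g$ of $u$ and $N$ of $v$, giving at most $\kappa qgN$ edges.

*Preference edges with $p$ not ambiguous.* Let $W$ consist of the triples $(m',p,u)$ that occur in these edges, together with all nodes. Then $|W|\le\kappa gN+N$. In any trace of the run, $p$ has at most one $m'$-optimal occurrence. If it has one, label $(m',p,u)$ by the block $B(u,r')$ of Lemma 3, and otherwise leave it unlabeled. Label each node $v$ by $\mathcal I_\tau(v)$. The edge $(m',p,u,v)$ holds exactly when its two labels exist and agree. By Lemma 1, at most $\kappa gN+N$ mistakes are charged to this family.

*SameSelection edges with $a$ ambiguous.* There are at most $q$ choices of $a$, $N$ of $v$ and $g$ of $v'$, giving at most $qgN$ edges.

*SameSelection edges with $a$ not ambiguous.* Let $W$ consist of the pairs $(a,v)$, so $|W|\le N^2$. Each set $R_\tau(a,v)$ has at most one row. Label $(a,v)$ by that row if it exists. The edge $\mathit{SameSelection}[a](v,v')$ holds exactly when $(a,v)$ and $(a,v')$ have the same label. By Lemma 1, at most $N^2$ mistakes are charged to this family.

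Adding these counts gives the first bound. The second follows from $q\le N$ and $d\le g$. □

Since $\mu,\kappa\le|\mathcal M|$, the bound is always $O(|\mathcal M|gN^2)$, which improves that of [12] by a factor of order $d|S|$. For bounded $q$ it is $O((|\mathcal M|+d)N^2)$, an improvement by a factor of order at least $N$. The next result shows that every term is needed. Its proof is in Appendix A.2.

**Proposition 3.** *Let $|S|\ge3$, $g\ge12$ and $2\le q\le N$, and let values of $d,\mu,\kappa$ and $|\mathcal M|$ be given. There are a library and a schema with parameters at most these values on which every complete agent, even a randomized one, can be forced to make*
$$\Omega\big((\mu+d)N^2+|\mathcal M|N+\kappa qgN\big)$$
*mistakes in expectation, in runs with at most $q$ ambiguous nodes. The implied constant is absolute. For the basic library, the optimal bound for complete agents is $\Theta(dN^2+qgN)$ for every $0\le q\le N$.*

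## 5. Reasoning with Task Graphs: Choosing Inputs by Voting

A teacher may care only that the agent calls the services correctly. We now count those errors alone. The schema is assumed known, and the agent need not be complete or maintain a graph at all.

**Definition 8.** In the *input learning problem*, $n$ nodes of the input documents are designated as *fields*. The agent is given one initial trace. In each episode a trace is revealed one document at a time, and before each input document the agent names an object for each of its fields. An answer is *right* if it satisfies every true edge entering that field from an earlier document. The adversary may adapt the trace, for instance by adopting right answers. At the first wrong answer, an *input mistake* is counted and the agent receives a trace that completes the episode.

A *term* is a way of computing an object from one document. A pair $(m,u)$, with $m\in\mathcal M$ a partial function, has the value obtained by applying $m$ to $\mathcal I_\tau(u)$. A triple $(m',p,u)$ has as its value the block of Lemma 3, provided $p$ has exactly one $m'$-optimal occurrence. In all other cases the value is undefined. There are at most $T=(|\mathcal M|+\kappa g)N$ terms.

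**Definition 9.** A run is *determined* if every field has a true edge from an earlier document that is either a relation edge given by a partial function, or a preference edge whose node $p$ is never tied.

In a determined run, each field has one right answer in each episode, and some fixed term always computes it. The other true edges are unrestricted, and other nodes may be ambiguous.

When its edges suggest different inputs, TGLA chooses among them arbitrarily. We use a vote.

**Algorithm 2** (Voting)

1. Store the initial trace and every trace received later.
2. For each field $v$, let $C_v$ be the set of terms from earlier documents whose value equals the object of $v$ in every stored trace.
3. Answer with a most frequent defined value of the terms in $C_v$ in the current episode.

This takes polynomial time if the terms can be evaluated in polynomial time. It involves no search for an input consistent with a whole graph, a problem that is NP-hard in general [12, Remark 2].

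The usual halving analysis [10] gives $n\log_2T$ mistakes. We improve on it by using the fact that all fields draw on the same terms.

**Proposition 4.** *With a known schema, Algorithm 2 makes at most*
$$n\Big(1+\Big\lceil\log_2\frac Tn\Big\rceil\Big)\le N\big(2+\log_2(|\mathcal M|+\kappa g)\big)$$
*input mistakes in a determined run. Conversely, let $|S|\ge3$ and $g\ge12$. For some library of at most $|\mathcal M|$ relations, every agent can be forced to make $\Omega(N\log(|\mathcal M|g))$ input mistakes in expectation in determined runs. For the basic library the lower bound is $\Omega(N\log g)$.*

*Proof.* Put $b=\lceil\log_2(T/n)\rceil$, and consider any finite part of the run. Assign each mistake to one field $v$ that was answered wrongly. Let $Y\subseteq C_v$ be the terms that gave the right answer, and $Z\subseteq C_v$ those that gave the submitted answer. These sets are disjoint, and $|Z|\ge|Y|\ge1$. Storing the trace replaces $C_v$ by $Y$, so its size at least halves. Call the mistake *small* if $|Y|<2^b$, and *large* otherwise.

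After the first small mistake at $v$, we have $|C_v|\le2^b-1$. Each later one at least halves this set, which never grows and never becomes empty. So there are at most $b$ small mistakes per field, and $nb$ in all.

To count large mistakes, partition all the terms by their values on the first $t$ stored traces, treating "undefined" as a value. These partitions become finer as $t$ grows. Form a tree whose vertices are the pairs $(t,K)$, where $K$ is a class at time $t$ with $|K|\ge2^b$. The parent of a vertex is the class containing it at the previous time. The leaves correspond to disjoint sets of terms, so there are at most $T/2^b\le n$ leaves. Hence fewer than $n$ vertices have two or more children.

Suppose a large mistake occurs when $t$ traces are stored. The set $C_v$ lies within one class $K$ at time $t$. At time $t+1$, the sets $Y$ and $Z$ lie in different classes, each of size at least $2^b$. So $(t,K)$ has at least two children. Different mistakes have different values of $t$, so there are fewer than $n$ large mistakes.

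This proves the first bound. The second follows because $n\le N$ and $x(2+\log_2(T/x))$ is increasing for $0<x\le T$. The lower bounds are proved in Appendix A.3. □

The restriction to determined runs cannot be dropped. The following result, proved in Appendix A.1, also shows that the cost of ambiguity in Proposition 2 is not caused by the completeness requirement.

**Proposition 5.** *Let $|S|\ge3$, $g\ge12$ and $2\le q\le N$. For each $\kappa\ge1$ there is a library of $\kappa$ functions, all used as preferences, for which every agent can be forced to make $\Omega(\kappa qgN)$ input mistakes in expectation, with at most $q$ ambiguous nodes. With no ambiguous node, $\Omega(N^2)$ input mistakes can still be forced. Both bounds hold with $d=1$, and both hold for the basic library.*

## 6. Related Work

The closest work is that of Walsh, Littman and Borgida [12], from which we take the representation, the protocol and the elimination approach. It followed work by Walsh and Littman [11] on learning action schemas with a teacher. Carman and Knoblock [6] learn service definitions by heuristic search. Yaman, Oates and Burstein [13] learn richer control flow, with dataflow restricted to equality.

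Keeping every constraint consistent with the positive examples is the closure algorithm, studied by Helmbold, Sloan and Warmuth [7] among others. Its mistakes correspond to the *chain length* that Bessiere, Carbonnel and Katsirelos [1] introduced for constraint acquisition. The division of fixed binary languages into those with linear and quadratic chain length is known [1]; see [4] for an account of later work. We do not claim Lemmas 1 and 2, or the linear bound for rectangular relations, as new. That classification does not give the leading coefficient for a library. Nor does it cover selection edges, whose number per pair of nodes grows with the schema.

Our four-cycle argument adapts one used for a single relation by Brakensiek and Guruswami [2], following Carbonnel [5]. The new step is to apply it to sequences of relations on the same pair, which yields the exact coefficient $\alpha$. Remark 1 is in the spirit of the connection between girth and conditional non-redundancy in [3].

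The rule in Algorithm 2 is the halving algorithm [10]. Joshi et al. [8] obtain bounds logarithmic in the size of a reward class from demonstrations, even when many answers are right. Applied field by field, either method gives $O(n\log T)$ in our setting. Elimination with Lemma 1 gives $O(T)$. Proposition 4 improves on both and has the optimal order.

## 7. Conclusions

We have determined, up to an absolute constant, the worst-case number of mistakes a complete agent needs to learn a task graph. It grows quadratically with the number of services, where the earlier bound was cubic. Relations that are functions cost only $O(N)$ mistakes each, and selection costs more than $O(dN^2)$ with the basic library only when the data are ambiguous. If the schema is known and the inputs are determined, the number of wrong-input episodes grows only linearly with the number of services. All of these results assume correct traces and a fixed sequence of calls. They leave open the stochastic and changing services also considered in [12].

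## A. Appendix: Proofs of the Lower Bounds

All the constructions share one layout. Put $s=\lfloor|S|/3\rfloor\ge1$ and $c=\lfloor g/4\rfloor\ge3$. Then $g\le5c$ and $N\le55sc$. The input of each of the last $s$ services has $c$ leaves, and these $sc$ leaves are the fields. The outputs of the first $s$ services hold the data from which fields may be computed. Documents not otherwise described are trivial.

Every input also has one leaf, not a field, that holds the episode number. In each construction the outputs depend only on that number, so the services are deterministic, as [12] requires. Every tree below has at most $2c+2\le g$ nodes.

### A.1. Proof of Proposition 5

We build many *sources*, each offering a set of values to a field, in such a way that the sets can be chosen independently.

*Library.* Take distinct contents $z_1,\dots,z_\kappa$ outside $\{0,1,2\}$. Let preference $m'_j$ return the least entry of a list under a total order in which $z_j$ precedes $0$, $1$, $2$ and the other $z_i$. For min and max, take $z_1=-1$ and $z_2=3$.

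*Tables.* Put $h=\min(c,q-1)$ and $t=\min(s,\lfloor q/(h+1)\rfloor)$. Then $t\ge1$ and $t(h+1)\le q$. Also $th=\Omega(q)$. Indeed, if $t=s$ then $th\ge\min(sc,q-1)$, and otherwise $th\ge qh/(2h+2)\ge q/4$.

Each of the first $t$ outputs has a list node with $h$ *preference leaves* and $c$ *data leaves*. A source is a triple $\sigma=(m'_j,p,u)$, with $p$ a preference leaf and $u$ a data leaf of the same table. There are $Q=\kappa thc\ge3$ sources.

Suppose we are given sets $X(\sigma)$ with $2\in X(\sigma)\subseteq\{0,1,2\}$. Fill the tables as follows.

- For each source $\sigma=(m'_j,p,u)$ and each $x\in X(\sigma)$, add a row with $z_j$ at $p$, with $x$ at $u$, and with $2$ elsewhere.
- For each $j$, add to each table a row with $z_j$ at every data leaf and $2$ at every preference leaf.

The $m'_j$-optimal occurrences of $p$ lie exactly in the rows created for sources of the form $(m'_j,p,u')$. In these rows, $u$ takes exactly the values in $X(m'_j,p,u)$, since it equals $2$ when $u'\ne u$. So the preference edge from $\sigma$ to a field holds exactly when the field's value lies in $X(\sigma)$.

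*Private lists.* Using the outputs of the next $s$ services, give each field its own list node with one leaf. The wild-card edge from this leaf to the field is true in every task we consider. A private list never repeats a value.

Each data leaf contains each $z_j$ exactly once, so it is never tied. Private lists and their leaves are not ambiguous either. The only nodes that can be ambiguous are the preference leaves and the list nodes of the tables, and there are $t(h+1)\le q$ of these.

*The random task.* Form $\lfloor Q/2\rfloor$ disjoint pairs of sources. For each field $v$ and each pair $(\sigma_0,\sigma_1)$, toss an independent fair coin $\beta\in\{0,1\}$, and make the edge from $\sigma_\beta$ to $v$ true.

In the initial trace, all sets $X(\sigma)$ and all private lists are $\{0,1,2\}$, and all fields equal $2$. This trace is valid for every outcome of the coins, and it makes all true edges available.

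*The episodes.* There is one episode for each field $v$ and each pair $(\sigma_0,\sigma_1)$. In it,
$$X(\sigma_0)=\{0,2\},\qquad X(\sigma_1)=\{1,2\},\qquad X(\sigma)=\{0,1,2\}\ \text{ for all other }\sigma.$$
The private list of $v$ holds $0$ and $1$. Every other private list holds only $2$.

The unique right answer for every other field is $2$. The unique right answer for $v$ is the coin $\beta$ of this field and pair. All earlier traces, and all documents preceding $v$ in this episode, are independent of $\beta$. So the agent errs with probability at least $1/2$, even if it is shown every earlier trace. The expected number of input mistakes is at least
$$\tfrac12\,sc\,\lfloor Q/2\rfloor=\Omega(\kappa qgN).$$
By averaging, some fixed task forces at least this many.

For the second claim, replace the tables by $sc$ lists with one leaf each. Let these lists be the sources, connected to fields by wild-card edges, and let list $\sigma$ hold each value of $X(\sigma)$ once. No node is ambiguous. The same episodes, with $Q=sc$, force $\Omega(N^2)$ expected mistakes. □

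### A.2. Proof of Proposition 3

We force each of the four terms separately. The largest is at least a quarter of their sum.

*The term $\kappa qgN$.* Run a complete agent on the first construction of Section A.1. For each field, let it answer with any object satisfying all posted edges that enter the field from earlier documents, if there is one. When the trace does not refute the posted graph, such an object exists, and completeness makes the answer right. So each input mistake is also a mistake in the sense of Definition 5, and the bound of Section A.1 applies.

*The term $\mu N^2$.* Assume $\mu\ge1$. Let $U$ consist of $c$ leaves in each of the first $s$ outputs, and let $V$ be the fields. Their contents are strings of $\mu$ bits. Let $m_j(x,y)$ mean that $x$ and $y$ do not both have a $1$ in position $j$. Then $m_1,\dots,m_\mu$ is a ladder: for index $i$, let $x=y$ be zero and let $x'=y'$ have a single $1$, in position $i$. The proof of Proposition 1 gives a chain of length $\mu(sc)^2$. Each node occurs once, so none is ambiguous.

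*The term $|\mathcal M|N$.* Use the same set $U$, now holding strings of $|\mathcal M|$ bits. Let $m_j(x,y)$ mean that $y$ is bit $j$ of $x$. These relations are functions. Fix a field $v$ that always equals $0$. In the trace for $m_j(u,v)$, bit $j$ of $u$ is $1$ and all other bits in $U$ are $0$. This trace refutes no other edge from $U$ to $v$. We obtain a chain of length $|\mathcal M|sc$, again with no ambiguous node.

*The term $dN^2$.* Use the basic library, or any library without preferences. Put $D=\min(d,c)\ge d/5$. Each of the first $s$ outputs has a path of nested list nodes $a_1,\dots,a_D$, with $c$ optional leaves under $a_D$.

By default, such a document has two rows of $a_1$, each containing a single row at every deeper level. All leaves equal $0$ in the first branch and $1$ in the second. By default, all fields equal $0$.

Order the edges $\mathit{Selection}[a_j,\top](u,v)$, where $u$ is one of these leaves and $v$ is a field, by increasing $j$. The trace for this edge sets $v=1$ and changes the second branch of the document containing $u$:

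- If $j<D$, the row of $a_j$ receives an additional row of $a_{j+1}$. This row continues along a single path to the leaf $u$ alone, which has content $2$.
- If $j=D$, the content of $u$ is changed from $1$ to $2$.

The blocks of $u$ in the rows of $a_j$ are now $(0)$ and $(1,2)$, or $(0)$ and $(2)$. So the edge is refuted.

Every later edge holds. An edge into another field holds through the first branch. An edge from another leaf into $v$ holds through the second branch. An edge from $u$ into $v$ at a level $i>j$ holds through the original row of $a_i$ in the second branch, whose block is still $(1)$.

The edges become available in time, since $a_1$ repeats in every trace, and each $a_j$ with $j\ge2$ repeats in a trace of level $j-1$. We therefore have a chain of length $D(sc)^2=\Omega(dN^2)$.

Finally, two distinct occurrences of one node always enclose disjoint, nonempty sets of leaf values. Their contents therefore differ, so no node is tied under min or max. Nonempty blocks taken from them also differ. Every node occurs in every trace, so $|R_\tau(a,v)|\le1$ for all $a$ and $v$. Thus no node is ambiguous.

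The first and last constructions work with the basic library. They give $\Omega(dN^2+qgN)$ for $q\ge2$. For $q\le1$ the last one suffices, because $qgN\le N^2$. Proposition 2 gives the matching upper bound. □

### A.3. The Lower Bounds of Proposition 4

First put $b=\lfloor\log_2c\rfloor$. Each of the first $s$ outputs has a list with two rows, numbered $0$ and $1$. The list has preference leaves $p_0,\dots,p_{2^b-1}$ and $c$ data leaves. Match each field $v$ with its own data leaf $u_v$. Choose $k_v\in\{0,\dots,2^b-1\}$ independently and uniformly, and make the preference edge $(\min,p_{k_v},u_v,v)$ true.

There is one episode for each field $v$ and each $i\in\{1,\dots,b\}$. Each leaf $p_k$ holds $0$ in the row numbered by bit $i$ of $k$, and $1$ in the other row. The leaf $u_v$ holds the number of its row, and all other data leaves hold $0$. The initial trace has the same form with all data leaves equal to $0$.

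No preference leaf is ever tied, so the run is determined. The right answer is $0$ for every field other than $v$. For $v$ it is bit $i$ of $k_v$, which is independent of everything shown earlier. Every agent therefore makes at least $scb/2=\Omega(N\log g)$ input mistakes in expectation. This construction uses only min.

Next put $b=\lfloor\log_2|\mathcal M|\rfloor$. Give each field $v$ its own earlier leaf $u_v$, holding a string of $2^b$ bits. Let $m_k$ be the function that returns position $k$ of a string, and make $m_{k_v}(u_v,v)$ true for an independent uniform $k_v$. In episode $(v,i)$, position $k$ of $u_v$ holds bit $i$ of $k$, and all other strings are zero. In the initial trace all strings are zero. The same argument gives $scb/2$ expected input mistakes.

The larger of the two bounds is $\Omega(N\log(|\mathcal M|g))$. In each case, averaging yields a fixed task that forces the bound. □

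## References

[1] C. Bessiere, C. Carbonnel, and G. Katsirelos. Chain length and CSPs learnable with few queries. In *Proceedings of the Thirty-Fourth AAAI Conference on Artificial Intelligence*, 2020.

[2] J. Brakensiek and V. Guruswami. Redundancy is all you need (for CSP sparsification). arXiv:2411.03451, 2024.

[3] J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist, and M. Wahlström. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.

[4] J. Brakensiek, V. Guruswami, and A. Putterman. Separating non-redundancy and chain length. arXiv:2609.17914, 2026.

[5] C. Carbonnel. On redundancy in constraint satisfaction problems. In *Proceedings of the Twenty-Eighth International Conference on Principles and Practice of Constraint Programming*, 2022.

[6] M. J. Carman and C. A. Knoblock. Learning semantic definitions of online information sources. *Journal of Artificial Intelligence Research*, 30:1–50, 2007.

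[7] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[8] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

[9] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[11] T. J. Walsh and M. L. Littman. Efficient learning of action schemas and web-service descriptions. In *Proceedings of the Twenty-Third AAAI Conference on Artificial Intelligence*, 2008.

[12] T. J. Walsh, M. L. Littman, and A. Borgida. Learning web-service task descriptions from traces. *Web Intelligence and Agent Systems*, IOS Press. Statement numbers follow the 2011 manuscript.

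[13] F. Yaman, T. Oates, and M. Burstein. A context driven approach for workflow mining. In *Proceedings of the Twenty-First International Joint Conference on Artificial Intelligence*, 2009.
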